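# The cost of invariance to additive scaling in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Finkel and Kelley modified the DIRECT algorithm so that adding a constant to the objective has no effect on it. We show that such invariance has an unavoidable cost. We consider noiseless minimization on a cube of fixed dimension, for functions with $f(x)-f^*\le A\|x-x^*\|+M\|x-x^*\|^2$, where $A$ and $M$ are unknown. Let $s$ bound the work that branch and bound with the best $A$ and $M$ needs to reach accuracy $\delta$. If $f^*$ is known, the optimal worst-case number of evaluations has order $s$. For invariant algorithms, randomized or not, it has order $s^2$, and DIRECT with $\epsilon=0$, dividing at most one box of each size, attains this order. If $0\le f^*\le B$ is known, the order is $s\min\{s,\log(2+B/\delta)\}$. A variant of DIRECT that cycles through balance parameters attains all three bounds. We also characterize the overheads attainable when $\delta$ is not given, and show that a polynomial gap remains when the growth exponents are unknown.

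**Keywords** DIRECT · Global optimization · Additive scaling · Oracle complexity

## 1 Introduction

The DIRECT algorithm [10] addresses the problem

$$(P)\qquad f^*=\min_{x\in\Omega}f(x),\qquad \Omega=[0,1]^n,$$

where $f$ is Lipschitz continuous and only its values are available. A parameter $\epsilon$ sets the balance between local and global search. Finkel and Kelley [4] observed that it acts through the product $\epsilon|f_{\min}|$, where $f_{\min}$ is the best value found, so that adding a large constant to $f$ pushes DIRECT toward a grid search. They removed the dependence by measuring $f_{\min}$ from the median of the sampled values. Liu [12] used the mean, and invariance to shifts and scalings of $f$ is now a design goal, under the name strong homogeneity [18].

Can an algorithm ignore additive constants without losing efficiency? In the worst case it cannot, and we determine the order of the loss.

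Our yardstick is the work $S(f,\delta)$ of a branch and bound search tuned to $f$. The tuning is over bounds $Ar+Mr^2$ on the growth of $f$ at distance $r$ from a minimizer. Such bounds describe a smooth function with a nonsmooth perturbation, a common model of simulation output [6]. Table 1 gives the optimal worst-case cost of finding a $\delta$-optimal point among functions with $S(f,\delta)\le s$. The lower bounds hold for all randomized algorithms, and the upper bounds are attained by deterministic ones.

**Table 1** Order of the optimal worst-case number of evaluations, for fixed $n$ and large $s$. Here $\beta=\log_2(2+B/\delta)$.

| Algorithms | Growth $Ar+Mr^2$ | Growth any sum of powers $r^p$, $1\le p\le2$ |
|---|---|---|
| Given $f^*$ | $s$ | $s^{3/2}$ |
| Given $0\le f^*\le B$ | $s\min\{s,\beta\}$ | $s\min\{s,\sqrt s+\beta\}$ |
| Additively invariant | $s^2$ | $s^2$ |

In the first column, each unknown binary digit of $f^*$ costs as much as one complete tuned search, until the total reaches $s^2$. The last row applies to the median rule and to every other invariant rule. It also shows that DIRECT with $\epsilon=0$ and one box per size is minimax optimal among invariant algorithms. The effort that DIRECT keeps spending on larger boxes, called global drag in [9], therefore cannot be avoided in the worst case while invariance is kept.

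Counting near-optimal cells to measure difficulty goes back to Perevozchikov [16] and Munos [14]. With a known Lipschitz constant, the cost of certifying a solution is determined in [2, 19]. Finite-time upper bounds for DIRECT appear in [1]. The invariant algorithms SOO [14] and SequOOL [3] adapt to unknown smoothness, the latter to within logarithmic factors. Their guarantees are measured against a single power law for the growth of $f$. Our lower bound shows that such adaptation is impossible once two powers are allowed.

Information about $f^*$ is known to help in other settings. For convex problems, Hazan and Kakade [7] show that the Polyak step adapts to smoothness when $f^*$ is known, and prove an upper bound with a logarithmic overhead when only a lower bound on $f^*$ is known. Locatelli and Carpentier [13] show that knowing the optimal value permits adaptation for cumulative regret in noisy bandits. Nguyen and Osborne [15] use it in Bayesian optimization. We know of no earlier bound showing a polynomial cost of additive invariance for $(P)$.

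Section 2 reviews DIRECT and defines $S$. Section 3 proves the lower bound and the optimality of DIRECT. Section 4 gives the modified algorithm and the matching upper bounds. Section 5 treats unknown exponents.

## 2 DIRECT

An algorithm chooses each point of $\Omega$ from the earlier values and, possibly, a random seed. We write $N(f,\delta)$ for the index of its first evaluation with $f(x)\le f^*+\delta$. No certificate of accuracy is required. The algorithm is *additively invariant* if, for every constant $b$, its sequence of points has the same distribution on $f+b$ as on $f$.

Norms are Euclidean, and $\operatorname{osc}f=\max_\Omega f-f^*$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences.

### 2.1 Dividing and selecting boxes

DIRECT maintains a partition of $\Omega$ into boxes, starting from $\Omega$ itself, and knows $f$ at the center $c_R$ of each box $R$. The size $\alpha(R)$ is the distance from $c_R$ to a vertex. We say that $R$ has *level* $l$ if its longest side is $3^{-l}$.

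To divide $R$, DIRECT evaluates $f$ at $c_R\pm3^{-l-1}e_i$ for each longest direction $i$. It then trisects the box containing $c_R$ along these directions, in an order fixed by the ranking of the new values [4, Table 1]. We use the following consequences of this rule.

- A division costs at most $2n$ evaluations, and every sampled point is the center of a current box.
- The sides of a box of level $l$ are ternary grid intervals of length $3^{-l}$ or $3^{-l-1}$. Hence at most $n$ sizes occur at each level.
- The pieces of a divided box of level $l$ have level $l$ or $l+1$. The piece that keeps the old center has level $l+1$.

**Definition 1** ([10]) A box $R$ is *potentially optimal* if, for some $K>0$, it minimizes $f(c_R)-K\alpha(R)$ over the partition and

$$f(c_R)-K\alpha(R)\le f_{\min}-\epsilon|f_{\min}|.\tag{1}$$

Each iteration divides potentially optimal boxes. Those of equal size have equal values. As in [5], we divide one from each size at which any occur, breaking ties by position. With $\epsilon=0$ this algorithm is additively invariant.

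### 2.2 The work of a tuned search

We call $\omega(r)=Ar+Mr^2$, with $A,M\ge0$ not both zero, a *growth bound* for $f$ if some minimizer $x^*$ satisfies

$$f(x)-f^*\le\omega(\|x-x^*\|)\quad\text{for all }x\in\Omega.$$

Every Lipschitz function has one. Suppose, for example, that $f$ is the sum of a function with $M$-Lipschitz gradient and an $A$-Lipschitz function, and that $x^*$ is interior. The gradient of the first summand then has norm at most $A$ at $x^*$, so $2Ar+Mr^2/2$ is a growth bound. Every growth bound is convex and increasing, and satisfies

$$t\,\omega(r)\le\omega(tr)\le t^2\omega(r)\qquad(t\ge1).\tag{2}$$

Let $\nu_l$ be the number of closed grid cubes of side $3^{-l}$ that contain a point with $f(x)-f^*\le\omega(3^{-l})$. Following [14, 16], set

$$S_\omega(f,\delta)=1+\sum_{l\ge0:\ \omega(3^{-l})>\delta}\nu_l,\qquad S(f,\delta)=\min_\omega S_\omega(f,\delta),$$

where the minimum is over growth bounds for $f$. For $a>0$ we have $S(af+b,a\delta)=S(f,\delta)$. For a fixed smooth function with nondegenerate interior minimizers, $S(f,\delta)=O(\log(1/\delta))$ as $\delta\to0$. The same is true for the example $\|x\|_1+1$ of [4].

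Fix $\omega$ and $x^*$, and let $T$ denote a current box containing $x^*$. Then

$$f(c_T)-f^*\le\omega(\alpha(T)).\tag{3}$$

Call a box $R$ *useful* if

$$\delta<f(c_R)-f^*\le4\,\omega(\alpha(R)).$$

The first inequality holds for every box until a $\delta$-optimal point is found.

**Lemma 2.1** *In any sequence of divisions starting from $\Omega$, at most $CS_\omega(f,\delta)$ of the divided boxes are useful. Moreover, $\log_2(\operatorname{osc}f/\delta)\le CS_\omega(f,\delta)$.*

*Proof* Let $k_0$ be the least integer with $3^{k_0}\ge2\sqrt n$. The center of a box of level $l$ is the center of a grid cube of side $3^{-l-1}$, and each point is the center of at most one divided box of level $l$. Hence at most $3^{n(k_0+1)}$ divided boxes have level below $k_0$.

If $R$ is useful and has level $l\ge k_0$, then $\alpha(R)\le\sqrt n\,3^{-l}/2$, and (2) gives

$$\delta<f(c_R)-f^*\le\omega(3^{k_0-l}).$$

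So $\nu_{l-k_0}$ is a term of $S_\omega$, and $c_R$ lies in one of the cubes that it counts. Each such cube contains the centers of at most $3^{n(k_0+1)}$ divided boxes of level $l$. This proves the first claim.

Let $m$ be the number of terms in the sum defining $S_\omega$. Each is at least one, so $m<S_\omega$. By (2),

$$\operatorname{osc}f\le\omega(\sqrt n)\le n9^m\omega(3^{-m})\le n9^m\delta,$$

which proves the second claim. ∎

A search that knows $\omega$ can always divide a box minimizing $f(c_R)-\omega(\alpha(R))$. By (3) that box is useful until the search succeeds, so $CS_\omega$ evaluations suffice. This is the tuned method of [14, 16].

## 3 The cost of invariance

### 3.1 A family of examples

Take a quadratic bowl, and at distance about $r$ from its minimizer cut a well of depth about $r^2$ and width $r/k$. A tuned search spends about $k^n$ evaluations near the scale $r$ and a bounded number at each other scale. An algorithm that knows $f^*$ can infer $r$ by comparing $f^*$ with the bottom of the bowl. An invariant algorithm cannot, and must be prepared to spend $k^n$ evaluations at every scale.

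Let $x_0$ be the center of $\Omega$ and let $g(x)=\|x-x_0\|^2$. For $h\ge1$ put

$$r_h=2^{-h-1},\qquad Q_h=x_0+[r_h,2r_h]\times[0,r_h]^{n-1}.$$

These cubes lie in $\Omega$ and have disjoint interiors. Cut $Q_h$ into $k^n$ equal subcubes. For the center $z$ of a subcube, let $U_z$ be the open ball of radius $r_h/(2k)$ about $z$. These balls are pairwise disjoint, even if $k$ varies with $h$, and

$$\|z-x_0\|^2<4nr_h^2.\tag{4}$$

Define

$$\omega(t)=At+2t^2,\qquad A=18nkr_h,\qquad f_z(x)=\min\{g(x),\ \omega(\|x-z\|)-r_h^2\}.$$

**Lemma 3.1** *The function $f_z$ has minimum $-r_h^2$, has $\operatorname{osc}f_z\le n/2$, and equals $g$ outside $U_z$. There is a constant $C_1\ge1$, depending only on $n$, such that*

$$S(f_z,\delta)\le C_1\big(k^n+\log_2(1/\delta)\big)\qquad(0<\delta<r_h^2).$$

*Proof* Write $r=r_h$. The minimum $-r^2$ is attained at $z$, and $\omega$ is a growth bound. The bound on the oscillation follows from $g\le n/4$ and $r^2\le1/16$. If $t=\|x-z\|\ge r/(2k)$, then $At\ge9nr^2$, and (4) gives

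$$g(x)<8nr^2+2t^2\le\omega(t)-r^2.\tag{5}$$

Thus $f_z=g$ outside $U_z$.

Let $u=3^{-l}$. A ball of radius $\rho$ meets at most $(2\rho/u+2)^n$ grid cubes of side $u$. The set where $f_z+r^2\le\omega(u)$ lies in the union of

$$\{\|x-z\|\le u\}\quad\text{and}\quad\{g\le\omega(u)-r^2\}.$$

The first set meets at most $4^n$ cubes. The second is empty unless $Au\ge r^2/2$ or $u\ge r/2$. Since $A\ge r$, either condition implies $u\ge r^2/(2A)$. When the second set is not empty, it lies in a ball of radius $\sqrt{Au}+\sqrt2u$. Therefore

$$\nu_l\le C+C(A/u)^{n/2}\,\mathbf 1\{u\ge r^2/(2A)\}.$$

The last terms form a geometric series whose sum is at most $C(A/r)^n\le Ck^n$. Finally, $\omega(u)\le(A+2)u$, so the number of levels with $\omega(3^{-l})>\delta$ is at most

$$1+\log_3\big((A+2)/\delta\big)\le C\big(k+\log_2(1/\delta)\big).$$

Summing over these levels gives the bound. ∎

### 3.2 The lower bound

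The next lemma is the usual argument for a hidden well.

**Lemma 3.2** *Let $F$ be a function on $\Omega$. For $z$ in a finite set $Z$, let $F_z$ be a function, $\delta_z$ a tolerance, and $U_z$ a set. Suppose that the sets $U_z$ are pairwise disjoint, and that outside $U_z$ we have $F_z=F$ and $F_z>F_z^*+\delta_z$. Then every algorithm satisfies*

$$\max_z\mathbb E\,N(F_z,\delta_z)\ge|Z|/4.$$

*Proof* Let $\tau$ be the maximum, which we may assume finite. Fix the random seed and run the algorithm on $F$. The run on $F_z$ chooses the same points up to and including its first point in $U_z$, and it cannot succeed before then. Hence at most $2\tau$ indices $z$ have $N(F_z,\delta_z)\le2\tau$. By Markov's inequality each of these events has probability at least $1/2$. Averaging over the seed gives $|Z|/2\le2\tau$. ∎

Fix $\delta>0$. Let $\mathcal F(s,B,V)$ be the class of Lipschitz functions with

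$$S(f,\delta)\le s,\qquad 0\le f^*\le B,\qquad\operatorname{osc}f\le V.$$

We allow $B=\infty$ and $V=\infty$. Put

$$\Lambda=\min\{s,\log_2(V/\delta)\},\qquad\Lambda_B=\min\{\Lambda,\log_2(2+B/\delta)\}.$$

**Theorem 3.3** *Let $s\ge10C_1$, $B\ge0$ and $V\ge16n\delta$. Every algorithm, even one given $s$, $B$, $V$ and $\delta$, satisfies*

$$\sup_{f\in\mathcal F(s,B,V)}\mathbb E\,N(f,\delta)\ge c\,s\Lambda_B.$$

*If the algorithm is additively invariant, then*

$$\sup_{f\in\mathcal F(s,0,V)}\mathbb E\,N(f,\delta)\ge c\,s\Lambda.$$

*In particular, when $V=\infty$ an invariant algorithm needs $cs^2$ evaluations in the worst case, even on functions whose minimum is zero.*

*Proof* Let $k=\lfloor(s/(10C_1))^{1/n}\rfloor$, so that $k^n\ge cs$. Let $H$ be the largest integer such that

$$H\le\frac{s}{10C_1},\qquad2\delta(4^{H-1}-1)\le B,\qquad4n4^H\delta\le V.\tag{6}$$

The hypotheses give $H\ge1$. Since $H+1$ violates one of these inequalities, $H\ge c\Lambda_B$.

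Let $Z$ consist of the $Hk^n$ subcube centers in $Q_1,\dots,Q_H$. Put

$$a=2\delta/r_H^2=8\cdot4^H\delta,\qquad F_z=a(f_z+r_1^2),\qquad F=a(g+r_1^2).$$

For $z\in Q_h$, Lemma 3.1 gives

$$F_z^*=a(r_1^2-r_h^2)\in[0,\,2\delta(4^{H-1}-1)],\qquad\operatorname{osc}F_z\le4n4^H\delta,$$

and

$$S(F_z,\delta)=S(f_z,r_H^2/2)\le C_1(k^n+2H+3)\le s.$$

Thus $F_z\in\mathcal F(s,B,V)$. Outside $U_z$ we have $F_z=F\ge F_z^*+2\delta$. By Lemma 3.2, some $F_z$ needs at least $Hk^n/4\ge cs\Lambda_B$ evaluations in expectation.

For an invariant algorithm, omit the middle condition in (6), so that $H\ge c\Lambda$. Lemma 3.2 again gives a function $F_z$ of cost at least $Hk^n/4$. The function $F_z-F_z^*$ has the same cost and belongs to $\mathcal F(s,0,V)$. ∎

Inequality (5) is strict, so $F_z$ agrees with $F$ near every point outside $U_z$. The theorem therefore also holds if each evaluation returns all the derivatives that exist at that point.

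### 3.3 DIRECT is optimal among invariant algorithms

We follow the plan of Munos [14], which is to show that every iteration divides a useful box. DIRECT draws only straight lines in the plane of sizes and values. These suffice for curved growth bounds because $\omega$ is convex.

**Theorem 3.4** *DIRECT with $\epsilon=0$, dividing one potentially optimal box per size, satisfies $N(f,\delta)\le CS(f,\delta)^2$ for all $f$ and $\delta$. Thus, for $s\ge10C_1$, it is minimax optimal on $\mathcal F(s,B,\infty)$ among additively invariant algorithms, up to a factor depending only on $n$.*

*Proof* Let $\omega$ attain $S(f,\delta)$, and consider an iteration that starts with $f_{\min}>f^*+\delta$. Put $K=\omega'(\alpha(T))>0$, and let $R$ minimize $f(c_R)-K\alpha(R)$. Comparison with the box whose value is $f_{\min}$ shows that (1) holds, so $R$ is potentially optimal. By (3) and convexity,

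$$f(c_R)-f^*\le\omega(\alpha(T))+K\big(\alpha(R)-\alpha(T)\big)\le\omega(\alpha(R)).$$

DIRECT divides a box with the same size and value as $R$, and that box is useful. By Lemma 2.1 there are at most $CS$ such iterations.

At iteration $t$ all levels are below $t$, so at most $nt$ sizes occur and the iteration costs at most $2n^2t$ evaluations. Summing over $t$ gives the bound. Optimality follows from Theorem 3.3. ∎

## 4 Modified DIRECT

We now give one algorithm that attains the bounds of Theorem 3.3 for all $B$ and $V$. It accepts a lower bound $\underline f\le f^*$, with $\underline f=-\infty$ allowed.

The right side of (1) can be read as a guess of $f^*$. Our algorithm varies the guess by letting the balance parameter run through powers of $1/2$. For each guess it divides at most three boxes. Selecting by the ratio of the distance from a target value to a measure of uncertainty, with several targets, is familiar from response surface methods [8].

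The algorithm also takes a *schedule* $j_1,j_2,\dots$ of nonnegative integers. It first evaluates $f$ at the center of $\Omega$ and then repeats the steps in Table 2. Here $f_{\max}$ is the largest sampled value, and ties are broken by position.

**Table 2** Iteration $t$ of the modified algorithm

| Step | Action |
|---|---|
| 1 | Set $v=\min\{f_{\min}-\underline f,\ f_{\max}-f_{\min}\}$ and $y=f_{\min}-2^{-j_t}v$. |
| 2 | Select a box of largest size. |
| 3 | For $p=1$ and $p=2$, select a box minimizing $(f(c_R)-y)/\alpha(R)^p$. |
| 4 | Divide each selected box once, by the rule of Sect. 2.1. |

With $\underline f=-\infty$ the algorithm is invariant under $f\mapsto af+b$ for all $a>0$ and all $b$. Its cost is governed by the number of binary digits of $f^*$ that remain to be resolved:

$$J=\max\left\{0,\ \left\lfloor\log_2\min\left\{1+\frac{f^*-\underline f}{\delta},\ \frac{\operatorname{osc}f}{\delta}\right\}\right\rfloor\right\}.\tag{7}$$

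Lemma 2.1 shows that $J\le CS(f,\delta)$.

**Theorem 4.1** *If each of $0,1,\dots,J$ occurs in every $P$ consecutive terms of the schedule, then the modified algorithm satisfies*

$$N(f,\delta)\le CP\,S(f,\delta).$$

*In particular, with $\underline f=f^*$ and $j_t\equiv0$ it satisfies $N(f,\delta)\le CS(f,\delta)$ for all $\delta$.*

*Proof* Let $\omega(r)=A_1r+A_2r^2$ attain $S(f,\delta)$. Consider the iterations that start with $G=f_{\min}-f^*>\delta$. At the start of each, put

$$q=\frac vG=\min\left\{1+\frac{f^*-\underline f}{G},\ \frac{f_{\max}-f_{\min}}{G}\right\},\qquad j^*=\max\{0,\lfloor\log_2q\rfloor\}.$$

Both entries of the minimum are nondecreasing in time. Hence $j^*$ is nondecreasing, and $j^*\le J$. We claim that an iteration with $j_t=j^*$ divides a useful box.

Suppose first that $q<1$. Then $f_{\max}-f_{\min}<G$. By (3), the box $R$ of step 2 satisfies

$$f(c_R)-f^*\le2G\le2\big(f(c_T)-f^*\big)\le2\omega(\alpha(T))\le2\omega(\alpha(R)),$$

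so it is useful.

Suppose next that $q\ge1$. Then $G\le2^{-j^*}v<2G$, which gives $0\le f^*-y\le G$. Every box $R$ therefore satisfies

$$f(c_R)-f^*\le f(c_R)-y\le2\big(f(c_R)-f^*\big).$$

Choose $p\in\{1,2\}$ with $\omega(\alpha(T))\le2A_p\alpha(T)^p$. The box $R$ selected for this $p$ satisfies

$$\frac{f(c_R)-f^*}{\alpha(R)^p}\le\frac{f(c_R)-y}{\alpha(R)^p}\le\frac{f(c_T)-y}{\alpha(T)^p}\le\frac{2\omega(\alpha(T))}{\alpha(T)^p}\le4A_p.$$

So $R$ is useful, and the claim is proved.

Cut these iterations into consecutive blocks of length $P$. The index $j^*$ changes within at most $J$ blocks. Every other complete block contains an iteration with $j_t=j^*$. By Lemma 2.1 there are at most $CS+J\le CS$ complete blocks. Each iteration costs at most $6n$ evaluations, which completes the proof. ∎

Together with Theorem 3.3, this gives our main result.

**Theorem 4.2** *Let $s\ge10C_1$, $B\ge0$ and $V\ge16n\delta$. Up to factors depending only on $n$, the minimax expected number of evaluations on $\mathcal F(s,B,V)$ is*

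$$s\min\{s,\ \log_2(V/\delta),\ \log_2(2+B/\delta)\}$$

*over all algorithms, and*

$$s\min\{s,\ \log_2(V/\delta)\}$$

*over additively invariant algorithms. The modified algorithm attains both orders with a schedule chosen for the class.*

*Proof* Theorem 3.3 gives the lower bounds. With $\underline f=0$, (7) and Lemma 2.1 give $J\le C\Lambda_B$ on the class. Apply Theorem 4.1 with the schedule that cycles through $0,\dots,\lfloor C\Lambda_B\rfloor$. For the invariant bound, take $\underline f=-\infty$ and replace $\Lambda_B$ by $\Lambda$. ∎

This schedule depends on the accuracy sought. In practice one often runs a single algorithm until a budget is exhausted. The next theorem characterizes the overheads such an algorithm can guarantee. Its first part uses time sharing with summable weights, as in universal search [11].

**Theorem 4.3** *Let $\Phi:\{0,1,\dots\}\to[1,\infty)$ be nondecreasing, and let $\sigma=\sum_j1/\Phi(j)$.*

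*(i) If $\sigma<\infty$, a single schedule gives $N(f,\delta)\le C\sigma\Phi(J)S(f,\delta)$ for all $f$, $\delta$ and $\underline f\le f^*$.*

*(ii) If $\sigma=\infty$, there is no constant $C'$ and no algorithm, independent of $\delta$, such that $\mathbb E\,N(f,\delta)\le C'\Phi(J)S(f,\delta)$ for all $f\ge0$ and all $\delta$. This holds whether $J$ is computed with $\underline f=0$ or with $\underline f=-\infty$.*

*Proof* (i) Let $P_j$ be the least power of two that is at least $\sigma\Phi(j)$. Then $P_i$ divides $P_j$ for $i\le j$, and $\sum_j1/P_j\le1$. Assign to $j=0,1,\dots$ in turn a residue class of times modulo $P_j$, disjoint from those already assigned. This is possible because the earlier classes occupy $\sum_{i<j}P_j/P_i<P_j$ residues. Set $j_t=0$ at any time left unassigned. Theorem 4.1 applies with $P=P_J\le2\sigma\Phi(J)$.

(ii) Suppose that such an algorithm exists. For $z\in Q_h$ take

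$$F_z=f_z+r_1^2\ge0,\qquad\delta_z=r_h^2/2.$$

With either choice of $\underline f$ we have $J\le2h+h_0$, where $h_0=\lceil\log_2(4n)\rceil$. Write $\Phi_h=\Phi(2h+h_0)$.

Fix $H$. For $h\le H$, cut $Q_h$ using $k_h=\lfloor(\tau/\Phi_h)^{1/n}\rfloor$, where $\tau$ is so large that $k_h^n\ge h$ for all $h\le H$. Lemma 3.1 gives $S(F_z,\delta_z)\le6C_1k_h^n$. Hence $\mathbb E\,N(F_z,\delta_z)\le6C_1C'\tau$ for every $z$. By Lemma 3.2,

$$2^{-n}\tau\sum_{h\le H}\frac1{\Phi_h}\le\sum_{h\le H}k_h^n\le24C_1C'\tau.$$

Since $H$ is arbitrary, $\sum_h1/\Phi_h$ converges. As $\Phi$ is nondecreasing, $\sigma<\infty$, a contradiction. ∎

Thus an overhead of order $J\log^2J$ is attainable without knowing $\delta$, and one of order $J\log J$ is not.

## 5 Unknown exponents

Step 3 of Table 2 uses the exponents $1$ and $2$. We now show that the polynomial cost of invariance does not depend on knowing them.

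Allow as growth bounds all nonzero finite sums $\omega(r)=\sum_pA_pr^p$ with $A_p\ge0$ and $1\le p\le2$. Let $\tilde S\le S$ be the resulting measure of work. These bounds are convex and satisfy (2). Hence Lemma 2.1 and the upper bound of Theorem 3.4 hold with $\tilde S$ in place of $S$.

**Theorem 5.1** *Let $s$ exceed a constant depending only on $n$, and let $\beta=\log_2(2+B/\delta)$. On the class of Lipschitz functions with $\tilde S(f,\delta)\le s$ and $0\le f^*\le B$, the minimax expected number of evaluations has order $s\min\{s,\sqrt s+\beta\}$. Over additively invariant algorithms it has order $s^2$.*

*Proof* The class contains $\mathcal F(s,B,\infty)$. Theorems 3.3 and 3.4 therefore give the invariant case, the upper bound $Cs^2$, and the lower bound $cs\min\{s,\beta\}$. It remains to prove an upper bound $Cs(\sqrt s+\beta)$ for finite $B$, and a lower bound $cs^{3/2}$ for $B=0$.

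*Upper bound.* Until the search succeeds, all sampled values are positive. At iteration $t$ we divide two groups of boxes.

The first group contains, for each $\Delta\in\{\delta,2\delta,4\delta,\dots\}$ with $\Delta\le2B$, a largest box among those with $f(c_R)\le f_{\min}+\Delta$. It has at most $C\beta$ members.

The second group comes from the classical approximation of a convex curve by few segments; compare [17]. For $q\in[1,2]$, let $R(q)$ minimize $f(c_R)/\alpha(R)^q$, and put $\xi(q)=\log_2\alpha(R(q))$. Comparing the minimizing properties at $q$ and $q'$ shows that $\xi$ is nondecreasing, and that $R(q')$ is optimal for $q$ to within a factor

$$2^{|q-q'|\,|\xi(q)-\xi(q')|}.$$

The values of $\xi$ lie in an interval $I$ of length $L$, where $1\le L\le Ct$. Partition $[1,2]\times I$ into an $m\times m$ grid with $m=\lceil\sqrt L\rceil$. The graph of $\xi$ meets at most $2m-1$ cells. From each of them take one point $(q',\xi(q'))$ and select $R(q')$. For every $q$, one of these $O(\sqrt t)$ boxes minimizes $f(c_R)/\alpha(R)^q$ to within a factor $2$.

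Let $w=f(c_T)-f^*>\delta$. If $w\le B$, some listed $\Delta$ lies in $[w,2w)$. The box $T$ is eligible for this $\Delta$, so the selected box $R$ is at least as large as $T$. Hence

$$f(c_R)-f^*\le w+\Delta\le3w\le3\omega(\alpha(R)).$$

If $w>B$, then $f(c_T)\le2w\le2\omega(\alpha(T))$. The function $\log\omega$ is convex in $\log r$. Its slope $q$ at $r=\alpha(T)$ lies in $[1,2]$, and $\omega(r)\ge\omega(\alpha(T))(r/\alpha(T))^q$ for all $r>0$. The box $R$ of the second group that serves this $q$ satisfies

$$f(c_R)-f^*\le f(c_R)\le2f(c_T)\left(\frac{\alpha(R)}{\alpha(T)}\right)^q\le4\omega(\alpha(R)).$$

In both cases a useful box is divided. There are thus at most $Cs$ iterations, each costing at most $C(\sqrt s+\beta)$ evaluations.

*Lower bound.* Let $m\ge4$ be an integer. For $0\le i\le m$ put

$$p_i=1+\frac im,\qquad\theta(r)=m+\frac{\ln r}{m},\qquad\gamma_i(r)=r\,e^{i\theta(r)-i^2/2},\qquad\gamma=\sum_{i=0}^m\gamma_i.$$

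Each $\gamma_i$ is a constant multiple of $r^{p_i}$. Since $\gamma_i(r)=re^{\theta^2/2}e^{-(\theta-i)^2/2}$, we have

$$\gamma(r)\le e^{1/8}(1+\sqrt{2\pi})\gamma_i(r)\le4\gamma_i(r)\quad\text{if }|\theta(r)-i|\le\tfrac12,\tag{8}$$

and

$$\max\{\gamma_{i-1}(r),\gamma_{i+1}(r)\}=e^{|\theta(r)-i|-1/2}\gamma_i(r)\quad\text{if }0<i<m.\tag{9}$$

Set

$$\delta_0=\tfrac12\gamma(e^{-m^2}),\qquad F(x)=\gamma(\|x-x_0\|)+2\delta_0,\qquad k=\lfloor m^{1/n}\rfloor.$$

At least $m^2/2$ indices $h$ have $1\le\theta(r_h)\le m-1$. For each such $h$, let $i$ be an integer nearest to $\theta(r_h)$, and define $\kappa$ by

$$\kappa\gamma_i\big(r_h/(2k)\big)=9n\gamma(r_h).$$

By (8), $\kappa\le144nk^{p_i}$. For each of the $k^n$ subcube centers $z\in Q_h$, put

$$\omega=2\gamma+\kappa\gamma_i,\qquad F_z(x)=\min\{F(x),\ \omega(\|x-z\|)\}.$$

Then $F_z^*=0$, and $\omega$ is a growth bound for $F_z$. Write $t=\|x-z\|$. Using (2), (4), the inequality $\gamma(a+b)\le2\gamma(a)+2\gamma(b)$, and $2\delta_0\le\gamma(r_h)$, we get

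$$F(x)\le2\gamma(t)+(8n+1)\gamma(r_h).$$

Hence $F_z=F\ge2\delta_0$ outside $U_z$.

To bound $\tilde S(F_z,\delta_0)$, let $u=3^{-l}$ and define $\lambda\ge1$ by $\gamma(\lambda u)=\omega(u)$. The set $\{F_z\le\omega(u)\}$ is covered by a ball of radius $u$ about $z$ and a ball of radius $\lambda u$ about $x_0$. Thus $\nu_l\le C\lambda^n$.

If $\kappa\gamma_i(u)\le2\gamma(u)$, then $\lambda\le4$ by (2). Otherwise (9) gives

$$\lambda^{p_{i-1}}e^{|\theta(u)-i|-1/2}\gamma_i(u)\le\gamma(\lambda u)\le2\kappa\gamma_i(u).$$

Since $1\le p_{i-1}\le2$ and $k^{p_i/p_{i-1}}\le k\cdot m^{1/m}\le2k$, this implies $\lambda\le Cke^{-|\theta(u)-i|/2}$. In both cases

$$\nu_l\le C+Ck^ne^{-|\theta(3^{-l})-i|/2}.$$

The numbers $\theta(3^{-l})$ are spaced $(\ln3)/m$ apart, so the last terms sum to at most $Ck^nm\le Cm^2$. Also, (2) gives $\omega(u)\le2(2+\kappa)ue^{m^2}\delta_0$ for $u\le e^{-m^2}$. Hence at most $Cm^2$ levels have $\omega(u)>\delta_0$. We conclude that $\tilde S(F_z,\delta_0)\le C_2m^2$, with $C_2$ depending only on $n$.

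Take $m=\lfloor\sqrt{s/C_2}\rfloor$ and multiply all the functions by $\delta/\delta_0$. They then belong to the class with $B=0$. There are at least $m^2k^n/2\ge cm^3$ of them, so Lemma 3.2 gives the lower bound $cs^{3/2}$. ∎

## 6 Conclusion

Finkel and Kelley showed that DIRECT depends on the additive scaling of the objective. We have shown that some such dependence is necessary for optimal efficiency. For growth bounds $Ar+Mr^2$ with unknown coefficients, knowing $f^*$ is as good, in the worst case, as knowing both coefficients. Giving up all information about $f^*$ multiplies the worst-case cost by $\min\{s,\log_2(V/\delta)\}$. The cost is therefore squared when the tuned work is comparable to the number of digits sought. If no bound on the oscillation is imposed, DIRECT with $\epsilon=0$ and one box per size already achieves the best order available to an invariant method.

These are worst-case results for exact function values in fixed dimension, and the constants deteriorate quickly with $n$. They do not say that an invariant method is slow on every function. We have not tested the modified algorithm numerically.
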